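# A Short Proof That Recoverable Robust Timetabling Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timetable on a directed acyclic network is *recoverable robust* if any single delay of at most $\alpha$ can be absorbed by postponing at most $\Delta$ events. Cicerone, Di Stefano, Schachtebeck and Schöbel stated that, for every fixed $\Delta\ge 3$, it is NP-complete to decide whether such a timetable exists within a given bound on the weighted sum of event times. In this paper we give a short, self-contained proof by a reduction from Vertex Cover with one kind of gadget. The proof covers every fixed $\Delta\ge 2$, even when $\alpha$, all durations and all weights equal 1. For $\Delta\le 1$ the problem is solvable in polynomial time.

**Key words:** Recoverable robustness, timetabling, delay management, NP-completeness, vertex cover.

## 1 Introduction

Timetables are planned long before the delays that disturb them are known. Slack times keep a delay from spreading, but they also make events later, so the planner has to decide where slack is worth its cost.

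*Strict robustness* asks for a timetable that never has to be changed. *Recoverable robustness*, due to Liebchen, Lübbecke, Möhring and Stiller [8], allows a limited repair once the delay is known. Cicerone, Di Stefano, Schachtebeck and Schöbel [2, 3] extended this model to sequences of disruptions. In one of their applications, a repair may postpone at most $\Delta$ events. Their main complexity result [2, Theorem 1] is that the associated single-delay decision problem, called MRS, is NP-complete for every fixed $\Delta\ge3$. The proof is omitted in [2].

The closest related result is the NP-hardness of single-delay robust timetabling shown by Cicerone, D'Angelo, Di Stefano, Frigioni and Navarra [1]. The problem on trees is studied in [4]. As we recall them, the reduction in [1] starts from 3SAT, and the hardness result in [4] needs $\Delta$ to be part of the input. The full texts of [1, 3, 4] were not available to us, so we cannot offer a line-by-line comparison with their proofs.

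In this paper we prove the theorem of [2] from one observation. If a delay can reach exactly $\Delta+1$ events, arranged as a path that forks at its end, then one of the two tips of the fork must be protected. This is the constraint that an edge imposes on a vertex cover. The reduction therefore needs no gadgets for truth values or their consistency, no choice of weights or durations, and no argument that brings timetables into a normal form. It treats all $\Delta\ge2$ at once, including the value $\Delta=2$, which is not covered in [2].

The only external result used for the theorem is the NP-completeness of Vertex Cover [5]. The notion of influence and Remark 1 below come from [2]. Encoding the incidences of a graph as precedence constraints is a standard device in scheduling (see, e.g., [7]), and our proof of membership in NP uses the usual critical path recursion.

Section 2 defines the problem and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats $\Delta\le1$ and the price of robustness.

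## 2 The model

We use the model of [2]. Let $G=(V,A)$ be a directed acyclic graph (DAG) with a root $r$ from which every vertex can be reached. Vertices represent *events* and arcs represent *activities*. Each arc $a$ has a minimal duration $L_a>0$, and each vertex $v$ has a weight $w_v\ge0$.

A *timetable* is a function $\pi:V\to\mathbb R^{\ge0}$ such that every arc $a=(u,v)$ has nonnegative *slack* $s_a=\pi_v-\pi_u-L_a$. Its *cost* is $f(\pi)=\sum_{v\in V}w_v\pi_v$.

Paths are directed and contain at least one arc. We write $L(p)$ and $s(p)$ for the total duration and the total slack of a path $p$. If $p$ leads from $u$ to $v$, the slacks telescope:

$$s(p)=\pi_v-\pi_u-L(p).\tag{1}$$

**Definition 1.** [2] *Let $\alpha>0$ and let $\Delta\ge0$ be an integer. Under a timetable $\pi$, an arc $a$* $\alpha$-influences *a vertex $y$ if some path $p$ with first arc $a$ and last vertex $y$ has $s(p)<\alpha$. We call $\pi$* robust *if no arc $\alpha$-influences more than $\Delta$ vertices.*

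We drop the prefix $\alpha$ from now on.

*Remark 1.* Slacks are nonnegative. Hence, if $s(p)<\alpha$, the first arc of $p$ influences every vertex of $p$ except the first.

> **MRS (Minimum Robust Solution)**
>
> GIVEN: A rooted DAG $G$ with rational durations $L$ and weights $w$, a rational $\alpha>0$, and integers $\Delta,K\ge0$.
>
> PROBLEM: Is there a robust timetable $\pi$ with $f(\pi)\le K$?

## 3 The complexity of finding a minimum robust solution

We reduce from the following problem, which is NP-complete [5].

> **Vertex Cover**
>
> GIVEN: A simple undirected graph $H=(U,E)$ and an integer $k\ge0$.
>
> PROBLEM: Is there a set $C\subseteq U$ with $|C|\le k$ that contains an endpoint of every edge?

**Theorem 1.** *For every fixed $\Delta\ge2$,* MRS *is NP-complete. This remains true if $\alpha$, all durations and all weights equal 1.*

*Proof.* Let $(H,k)$ be an instance of Vertex Cover. We may assume that $H$ has an edge and no isolated vertex.

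**Construction.** Start with the vertices of $U$ and a new root $r$. For each edge $e=\{x,y\}$, add $\Delta-1\ge1$ new vertices $e_1,\dots,e_{\Delta-1}$ and the arcs

$$r\to e_1\to\dots\to e_{\Delta-1},\qquad e_{\Delta-1}\to x,\qquad e_{\Delta-1}\to y.$$

We call this subgraph the *fork* of $e$. It has exactly $\Delta+1$ vertices besides $r$. No arc leaves $U$, so an arc can influence only these $\Delta+1$ vertices of its own fork.

Let $d$ denote depth, that is, $d(r)=0$, $d(e_i)=i$, and $d(x)=\Delta$ for $x\in U$. Set $\alpha$, all durations and all weights to 1, and let

$$K=k+\sum_{v\in V}d(v).$$

This instance can be built in polynomial time.

**From a cover to a timetable.** Let $C$ be a vertex cover with $|C|\le k$. Put $\pi_v=d(v)+1$ for $v\in C$, and $\pi_v=d(v)$ otherwise. Arcs entering $C$ have slack 1 and all other arcs have slack 0. Thus $\pi$ is a timetable of cost at most $K$, and no vertex of $C$ is influenced by any arc. Every fork contains a vertex of $C$, so every arc influences at most $\Delta$ vertices.

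**From a timetable to a cover.** Let $\pi$ be a robust timetable of cost at most $K$, and put

$$C=\{x\in U:\pi_x\ge\Delta+1\}.$$

Every timetable satisfies $\pi_v\ge d(v)$ for all $v$. Hence $|C|\le\sum_{v}(\pi_v-d(v))\le k$.

Suppose that an edge $e=\{x,y\}$ has no endpoint in $C$. By (1), the path from $r$ to $x$ in the fork of $e$ has slack $\pi_x-\pi_r-\Delta<1$, and the same holds for $y$. By Remark 1, the arc $(r,e_1)$ influences all $\Delta+1$ non-root vertices of the fork. This contradicts robustness, so $C$ is a vertex cover.

**Membership in NP.** Now consider an arbitrary instance of MRS. An arc $a=(u,v)$ influences $y$ exactly when $s_a+\operatorname{dist}_s(v,y)<\alpha$, where distances use the slacks as lengths and $\operatorname{dist}_s(v,v)=0$. So a rational solution can be verified in polynomial time. It remains to replace any real solution $\pi$ by one of polynomial size.

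For each path $p$, put $c(p)=L(p)+\alpha$ if $p$ has slack at least $\alpha$ under $\pi$, and $c(p)=L(p)$ otherwise. By (1), $\pi_v\ge\pi_u+c(p)$ whenever $p$ leads from $u$ to $v$. Define, in topological order,

$$\rho_r=0,\qquad \rho_v=\max\{\rho_u+c(p): u\in V,\ p\text{ is a path from }u\text{ to }v\}\quad(v\ne r).$$

Since $c(p)\ge L(p)$, this is a timetable. By induction $\rho\le\pi$, so $f(\rho)\le K$. Every path with slack at least $\alpha$ under $\pi$ also has slack at least $\alpha$ under $\rho$, so $\rho$ is robust. Again by induction, each $\rho_v$ with $v\neq r$ equals $L(q)+j\alpha$, where $q$ is a path from $r$ to $v$ and $j$ is an integer between 0 and the number of arcs of $q$. Hence $\rho$ has polynomial size. □

## 4 Small recovery limits and the price of robustness

### 4.1 The cases $\Delta=0$ and $\Delta=1$

The range of $\Delta$ in Theorem 1 cannot be enlarged unless P = NP.

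**Theorem 2.** *For $\Delta\in\{0,1\}$,* MRS *is solvable in polynomial time.*

*Proof.* We claim that a timetable is robust if and only if every path with $\Delta+1$ arcs has slack at least $\alpha$. Necessity follows from Remark 1.

Conversely, suppose that an arc influences more than $\Delta$ vertices. Then it influences one of them along a path with at least $\Delta+1$ arcs. This is trivial for $\Delta=0$, and for $\Delta=1$ we take an influenced vertex other than the head of the arc. The first $\Delta+1$ arcs of this path have total slack less than $\alpha$, which proves the claim.

By (1), the robust timetables are therefore described by $O(|V|+|A|^2)$ linear inequalities. The resulting rational linear program can be solved in polynomial time [6]. □

### 4.2 Price of robustness

For completeness, we verify that Definition 1 expresses recoverability. Suppose that the duration of one arc grows by a delay $\delta\in(0,\alpha]$. A *recovery* of $\pi$ is a timetable $\pi'\ge\pi$ for the new durations.

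**Lemma 1.** *A timetable is robust if and only if every such delay admits a recovery that changes the times of at most $\Delta$ events.*

*Proof.* Let $a=(u,v)$ be delayed by $\delta$. Let $D(y)$ be the least slack of a path with first arc $a$ and last vertex $y$, or $\infty$ if there is none. Put $t_y=\max\{0,\delta-D(y)\}$. For every such path $p$, a recovery satisfies

$$\pi'_y\ge\pi_u+L(p)+\delta=\pi_y+\delta-s(p).$$

Hence $\pi'\ge\pi+t$.

Moreover, $\pi+t$ is itself a recovery. For the arc $a$, we have $t_u=0$ by acyclicity and $t_v\ge\delta-s_a$. For any other arc $b=(y,z)$, the inequality $D(z)\le D(y)+s_b$ gives $t_z\ge t_y-s_b$.

The least number of changed events is thus $|\{y:D(y)<\delta\}|$. It is largest for $\delta=\alpha$, where it counts the vertices influenced by $a$. □

The *price of robustness of an instance* is the minimum cost of a robust timetable divided by the minimum cost of any timetable, provided the latter is positive.

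**Corollary 1.** *For a single delay and every fixed $\Delta\ge2$, it is NP-hard to compute a cheapest recoverable robust timetable, and it is NP-hard to compute the price of robustness of a given instance.*

*Proof.* By Lemma 1, the recoverable robust timetables are the robust ones of Definition 1. In the construction for Theorem 1, a cheapest timetable costs $B=\sum_v d(v)>0$. A cheapest robust timetable costs $B+\tau$, where $\tau$ is the minimum size of a vertex cover of $H$. Both this cost and the price $1+\tau/B$ determine $\tau$. □

## 5 Conclusions

Replacing each edge of a graph by a fork turns Vertex Cover into robust timetabling with unit data. This proves the NP-completeness theorem of [2] and extends it to $\Delta=2$. Together with Theorem 2, it classifies MRS on DAGs for every fixed $\Delta$: the problem is polynomial for $\Delta\le1$ and NP-complete otherwise.
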